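\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Hs}{\mathcal H}
\newcommand{\U}{\mathcal U}

\title{\bf\Large Market tallies from faulty records:\\ the value of a bit per error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A certified statistic with a few possible values can support efficient trade when the records behind it are correct. This paper studies tallies with $k$ announcements computed from $n$ individual records, of which any $E$ may be wrong. Type sets are finite and fixed. Mechanisms are direct, deterministic, and ex post incentive compatible, individually rational, and budget balanced. When $E$ grows faster than $\log n$ and more slowly than $n$, the continuous surplus targets that can be guaranteed in the limit are characterized exactly. They are the targets attainable when every trader carries a locally differentially private signal of her type, with likelihood ratios at most $k^{1/E}$. Tallies that depend only on type counts, including the full census, guarantee no more than uninformative signals once $E$ grows without bound. Tallies that use identities come within any fixed per-trader loss of the first best with $O(E)$ bits whenever $1\leq E=o(n)$.
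\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Certified information about a market can take the place of costly screening. \citet{Vaccari2026} shows how little is required. With $K$ seller qualities and $L$ buyer types, a registry adds up the indices of all participants' types and publishes the remainder modulo $\max\{K,L\}$. Trade takes place if the reports reproduce this tally. A lie by one participant changes the remainder, so truthful reporting is an equilibrium and trade is efficient at every market size.

A mistake in one record also changes the remainder. Truthful reports are then rejected and the market closes. A registry with thousands of entries is likely to contain some mistakes, and the institution does not know where they are.

The question of this paper is what a tally is worth when up to $E$ of the $n$ underlying records may be wrong. In large markets, and over a wide range of error bounds, the answer depends on a single number. If the tally has $k$ possible announcements, that number is $k^{1/E}$. Its logarithm is the number of bits announced per error.

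The difficulty is that an institution which forgives a mistake must also accept a lie that looks like one. Suppose the registry announces the number of high-quality goods, and the reports show one fewer. If this discrepancy is tolerated, each low-quality seller could claim to own the missing good. Every one of them must be paid not to do so, or else the claim must fail to produce a sale. One doubtful record thus affects the incentives of the whole market. A tally that depends on identities can confine the doubt to a small group.

The first result says how well this can be done. Consider an auxiliary market in which each trader is offered a menu on the basis of a noisy signal of her type. No signal may be more than $\lambda$ times as likely for one type as for another. This restriction is known as local differential privacy. Let $V_\lambda$ be the greatest surplus per trader consistent with market clearing and no deficit. It is the value of a finite linear program. Suppose that $E/\log n\to\infty$ and $E/n\to0$. A surplus target that is continuous in market composition can then be guaranteed with $k^{1/E}\leq\lambda+o(1)$ if and only if it lies nowhere above $V_\lambda$. Values and costs are arbitrary, no prior is used, and one mechanism serves all compositions.

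The second result concerns anonymity. If the tally depends only on the recorded type counts and $E$ grows without bound, however slowly, no continuous target above $V_1$ can be guaranteed. This is the second best of a market in which nothing is known about any individual. Publishing the entire census does not help.

A lemons market gives a sense of the magnitudes. In the example below, with equal numbers of good and bad items, $V_1$ leaves two thirds of the good items unsold. One bit per error lowers this share to $2/7$, two bits lower it to $2/15$, and six bits lower it below one percent.

The remaining results also cover smaller numbers of errors. Whenever $1\leq E=o(n)$, a number of bits proportional to $E$ brings the surplus per trader within any fixed distance of the first best. For a fixed number of errors, approximate efficiency therefore needs an amount of disclosure that does not grow with the market. In the lemons example, the least worst-case share of unsold goods in a large market is of order $k^{-1/E}$ for each fixed $E$. With an anonymous tally, the possibility of a single error already leaves half of the good items unsold at some profile.

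All of these statements concern deterministic direct mechanisms in which truthful reporting is an ex post equilibrium, participation is ex post voluntary, and transfers balance. These constraints hold exactly in every finite market. Only the surplus is evaluated in the limit.

\subsection{Related literature}

The starting point is \citet{Vaccari2026}, who introduces tallies in a market with adverse selection of the kind studied by \citet{Akerlof1970}. His Appendix B.2 defines the class of direct mechanisms used here. His Appendix B.1 allows the certificate to be incorrect with some probability, restores incentives through audits and penalties, and forgoes trade when the certificate is incorrect. The present paper places the errors in the individual records, uses no audits, and requires the mechanism to perform when errors occur. Earlier uses of aggregate restrictions on reports include \citet{JacksonSonnenschein2007} and \citet{BoukourasKoufopoulos2017}.

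It is well understood that individual noise weakens aggregate monitoring. \citet{FLP1998} and \citet{AlNajjarSmorodinsky2000} bound the influence that many agents can have on a common signal. \citet{SugayaWolitzky2023} relate cooperation in large repeated games to the per-capita capacity of the monitoring technology. \citet{PourbabaeeEchenique2023} study Bayesian mechanisms whose reports are randomly flipped. The errors considered here follow no probability distribution, and the value of a certificate of given length is determined exactly.

The closest mathematical antecedent of the upper bound is the link between robust and private estimation \citep{DworkLei2009}. \citet{AUZ2023} and \citet{HKMN2023} make a robust estimator private by weighting each output exponentially in the number of data changes needed to produce it, following \citet{McSherryTalwar2007} and \citet{AsiDuchi2020}. The upper bound below borrows those weights. The equivalence obtained by \citet{AUZ2023} concerns central privacy and the order of estimation error. The one obtained here concerns local privacy, identifies the privacy parameter exactly, and includes incentive and budget constraints. Local privacy is studied by \citet{KLNRS2011}, and the treatment of signals as market segments follows \citet{BBM2015}.

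The construction adapts three known techniques. The first is coding for a receiver who has side information \citep{WynerZiv1976}. Here the side information consists of strategic reports, so each trader's terms must be decoded without her own report. The second is the rounding argument of \citet{BeckFiala1981}. \citet{Aggarwal2011} solve a related problem when they derandomize bid-independent auctions. The third, used in the lemons example, is to publish the syndrome of a BCH code \citep{Hocquenghem1959,BoseRayChaudhuri1960}, as in the secure sketches of \citet{Dodis2008}.

\section{Model}

The market is that of \citet{Vaccari2026}. It has $N$ sellers, $M$ buyers, and $n=N+M$ traders in all. A seller holds one good and privately knows its quality $q\in\Q$. Parting with it costs her $c(q)$. A buyer wants at most one good, privately knows her type $\theta\in\Theta$, and values quality $q$ at $v_\theta(q)$. Costs and values are arbitrary real numbers. Let $K=|\Q|$, $L=|\Theta|$, and $R=\max\{K,L\}$, and let $T$ be the disjoint union of $\Q$ and $\Theta$.

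A profile $\omega\in\Omega=\Q^N\times\Theta^M$ gives the type $\omega_h$ of each trader $h$. Its census $C(\omega)\in\mathbb Z_+^T$ counts the traders of each type, and its composition is $\pi(\omega)=C(\omega)/n$.

An outcome $o$ consists of a matching and a transfer to each trader. A trader's \emph{allocation} is either no trade, a sale, or the purchase of a given quality. Its value $g(t,a)$ to type $t$ is zero for no trade, $-c(q)$ for a sale by type $q$, and $v_\theta(q)$ for a purchase of quality $q$ by type $\theta$. A trader's payoff $u_h(o\mid\omega)$ is this value plus her transfer. The surplus $W(o\mid\omega)$ is the sum of the values. All trade is immediate.

\subsection{Faulty records and public tallies}

A registry holds a profile of records $\xi\in\Omega$. Let $d(\xi,\omega)$ be the number of traders whose recorded and true types differ. The institution knows only that $d(\xi,\omega)\leq E$, for a given integer $E\geq1$.

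\begin{definition}
A \textbf{tally} is an onto function $\phi:\Omega\to\Z$, applied to the records. It has $k=|\Z|$ announcements. It is \textbf{anonymous} if $\phi(\xi)$ depends only on $C(\xi)$.
\end{definition}

The tallies of \citet{Vaccari2026} are the anonymous ones. A general tally may depend on who has which record, but only its value is released. For an announcement $z$, let
\[
d_z(\omega)=\min\{d(\xi,\omega)\mid\phi(\xi)=z\},\qquad
\Omega_z=\{\omega\mid d_z(\omega)\leq E\}.
\]
The \emph{cell} $\Omega_z$ contains the profiles that remain possible after $z$ is announced. Different cells may overlap.

Traders observe $z$ and report their types. Reports outside $\Omega_z$ lead to no trade and no transfers. Reports $\omega\in\Omega_z$ lead to an outcome $f_z(\omega)$.

\begin{definition}
The mechanism $(f_z)_{z\in\Z}$ is \textbf{admissible} if, for every $z$ and every $\omega\in\Omega_z$,
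\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item the transfers in $f_z(\omega)$ sum to zero;
\item $u_h(f_z(\omega)\mid\omega)\geq0$ for every $h$;
\item $u_h(f_z(\omega)\mid\omega)\geq u_h(f_z(t,\omega_{-h})\mid\omega)$ for every $h$ and every $t$ such that $(t,\omega_{-h})\in\Omega_z$.
\end{enumerate}
\end{definition}

In an admissible mechanism, truthful reporting is an ex post equilibrium. It remains one if traders know which records are wrong.

\subsection{Surplus guarantees}

Fix the type sets, costs, values, and a rational number $\sigma\in(0,1)$. Let $n$ grow with $N=\sigma n$. The error bound, tally, and mechanism depend on $n$, and this dependence is omitted from the notation. Compositions lie in the compact set $\Pi$ of probability vectors on $T$ that give mass $\sigma$ to $\Q$.

\begin{definition}
A sequence of tallies \textbf{guarantees} a target $G:\Pi\to\mathbb R$ if there are admissible mechanisms for which
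\[
\liminf_{n\to\infty}\ \min_{z\in\Z}\ \min_{\omega\in\Omega_z}
\left[\frac{W(f_z(\omega)\mid\omega)}{n}-G(\pi(\omega))\right]\geq0.
\]
\end{definition}

The following market is used for illustration.

\begin{example}\label{ex:lemons}
There are $N=M$ traders on each side, with $N$ even, and one buyer type. A low-quality good has cost $0$ and value $1/4$. A high-quality good has cost $1$ and value $5/4$. Efficiency requires that every good be sold.
\end{example}

\section{Analysis}

\subsection{Menus and private segmentations}

A \emph{schedule} for one side of the market gives each type $t$ on that side an allocation $a(t)$ and a transfer, so that each type weakly prefers her own entry to every other entry and to a zero payoff. In terms of the resulting rents $r(t)$, the conditions are
\[
r(t)\geq0,\qquad r(t)\geq r(t')+g(t,a(t'))-g(t',a(t'))\quad\text{for all }t,t'.
\]
For fixed allocations, the pointwise infimum of the solutions is again a solution. Call a schedule a \emph{menu} if it has these least rents. There are finitely many menus. The \emph{null menu} gives every type no trade and no transfer.

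For a menu $m$, write $g_m(t)$ for the value of type $t$'s allocation and $r_m(t)$ for her rent. She pays the institution $g_m(t)-r_m(t)$. Let $s_m(t)\in\mathbb Z^{\Q}$ be her net supply. It has entry $1$ for a quality she sells, $-1$ for a quality she buys, and zero elsewhere.

\begin{definition}
A \textbf{segmentation} $P$ gives each type $t$ a probability distribution $P(\cdot\mid t)$ over the menus of her side. For $\lambda\geq1$, it is \textbf{$\lambda$-private} if
\[
P(m\mid t)\leq\lambda P(m\mid t')
\]
for every menu $m$ and all types $t,t'$ on its side.
\end{definition}

This is local differential privacy with parameter $\ln\lambda$. At composition $\pi$, the \emph{surplus}, \emph{profit}, and \emph{net supply} of $P$ are the averages of $g_m(t)$, $g_m(t)-r_m(t)$, and $s_m(t)$ under the weights $\pi_tP(m\mid t)$. The segmentation \emph{clears the market} if its net supply is zero. Define
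\begin{equation}\label{eq:LP}
\begin{aligned}
V_\lambda(\pi)=\max_{P\ \lambda\text{-private}}\ &\sum_{t,m}\pi_tP(m\mid t)\,g_m(t)\\
\text{subject to}\quad&\sum_{t,m}\pi_tP(m\mid t)\,s_m(t)=0,\\
&\sum_{t,m}\pi_tP(m\mid t)\,[g_m(t)-r_m(t)]\geq0.
\end{aligned}
\end{equation}

Program \eqref{eq:LP} is a finite linear program that does not involve $n$. Null menus are feasible, so $V_\lambda\geq0$. The constraints are closed in $(\lambda,\pi,P)$ and the set of segmentations is compact, so $V_\lambda(\pi)$ is jointly upper semicontinuous in $(\lambda,\pi)$. When $\lambda=1$, all traders on a side face the same lottery over menus. Thus, $V_1$ is the second best of an institution that knows the composition and has no information about individuals.

\subsection{The value of a tally}

The main result identifies the guarantees of a tally with the values of this program.

\begin{theorem}\label{thm:main}
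Fix $\lambda\geq1$, and suppose that $E\to\infty$ and $E/n\to0$. Then,
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item If tallies with $\limsup k^{1/E}\leq\lambda$ guarantee a continuous target $G$, then $G\leq V_\lambda$ on $\Pi$;
\item If also $E/\log n\to\infty$, there are tallies with $\limsup k^{1/E}\leq\lambda$ that guarantee $V_\lambda$.
\end{enumerate}
\end{theorem}

The quantity $k^{1/E}$ has a counting interpretation. Some announcement is made at a share $1/k$ or more of all record profiles. Suppose that it lets the institution tell a trader's type from the others' reports with odds of about $\lambda$. Then the ways of moving away from these profiles outnumber the ways of moving back by about $\lambda$ to one. Each possible error multiplies the number of consistent profiles by this factor. Their share cannot exceed one, which suggests $\lambda^E\leq k$. The proof makes this precise by weighting each profile exponentially in its distance from the announcement. Under these weights, the menus of any admissible mechanism form, in the limit, a private segmentation.

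For part (ii), the registry would like to assign menus in the proportions prescribed by an optimal segmentation. Announcing such an assignment would take of the order of $n$ bits. The registry instead names a large public list that contains one suitable assignment. The reports agree with the records in all but $E$ places, and they narrow the list to a few candidates. Privacy determines how short the announcement can be, because each error changes the likelihood of an assignment by a factor of at most $\lambda$.

The institution does not need to find out which candidate the registry had in mind, since each gives nearly the right proportions. It does need to prevent a trader from influencing her own menu. It therefore weighs the candidates separately for each trader, using only the reports of the others. The weights vary slowly enough that these separate calculations almost agree. A small group of traders, whose reports do not affect the terms of trade, absorbs the remaining goods and money.

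Consider Example~\ref{ex:lemons} with equal shares of the two qualities. Buyers earn no rent and can absorb any supply. A seller's menu is null, a price of $0$, or a price of $1$. Replacing the null menu by the price $0$ preserves privacy and weakly raises surplus and profit. Let $a_0$ and $a_1$ be the probabilities that low- and high-quality sellers are offered the price $1$. The program maximizes $a_1$ subject to the budget constraint $4a_0\leq1+a_1$. The least $a_0$ allowed by privacy is
\[
a_0=\max\{a_1/\lambda,\ 1-\lambda(1-a_1)\}.
\]
For $\lambda=1$ and for every $\lambda\geq2$, the unsold share of high-quality goods is consequently
\begin{equation}\label{eq:share}
1-a_1=\frac{2}{4\lambda-1}.
\end{equation}
Each additional bit per error doubles $\lambda$ and roughly halves the loss.

\subsection{Anonymous tallies}

There are only polynomially many censuses. When $E/\log n\to\infty$, an anonymous tally therefore has $k^{1/E}\to1$. When errors are rarer, the census is long enough to carry many bits per error. The next result shows that those bits are of no use.

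\begin{theorem}\label{thm:anonymous}
Suppose that $E\to\infty$. If anonymous tallies, with any number of announcements, guarantee a continuous target $G$, then $G\leq V_1$ on $\Pi$.
\end{theorem}

The reason is that $j$ changes of type can produce at most $(2j+1)^{K+L}$ different censuses, whatever the size of the market. Near any given profile, an anonymous tally behaves as if its number of announcements were polynomial in $E$.

With correct records, restricting the certificate to type counts costs nothing. With many possible errors, the restriction removes everything that the certificate could guarantee by distinguishing among individuals.

\subsection{Approaching the first best}

Let $V_\infty(\pi)$ be the first-best surplus per trader. It is the maximum of $\sum_{\theta,q}x_{\theta q}[v_\theta(q)-c(q)]$ over nonnegative $x$ satisfying $\sum_qx_{\theta q}\leq\pi_\theta$ and $\sum_\theta x_{\theta q}\leq\pi_q$.

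\begin{proposition}\label{prop:firstbest}
Fix the type sets, costs, values, and $\sigma$. Then,
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item There is a constant $C_0$ such that $V_\infty-C_0/\lambda\leq V_\lambda\leq V_\infty$ for every $\lambda\geq1$;
\item For every $\gamma>0$, there is a constant $A$ such that, whenever $1\leq E=o(n)$, some tallies with at most $A^E$ announcements guarantee $V_\infty-\gamma$.
\end{enumerate}
\end{proposition}

In the range of Theorem~\ref{thm:main}(ii), a small loss $\gamma$ per trader thus requires at most $\log_2(1/\gamma)+O(1)$ bits per error. Equation~\eqref{eq:share} shows that this number is necessary in the lemons market. Part (ii) gives up the sharp rate and places no lower bound on the growth of $E$. Its construction divides the traders into groups and publishes a modular tally for each. An error then affects only the group in which it occurs.

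\subsection{A few errors in a lemons market}

In the lemons market, the main effects appear at every finite size and with as few as one error.

\begin{proposition}\label{prop:lemons}
In Example~\ref{ex:lemons}, for every $N$ and every $E\geq1$,
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item Under any anonymous tally and admissible mechanism, there is a profile with $N/2$ high-quality goods and correct records at which at least $N/4$ of those goods are unsold;
\item Under any tally with $k$ announcements and any admissible mechanism, at least $(N/4-E)k^{-1/E}$ goods are unsold at some profile in some cell;
\item If $X=4Ek^{-1/E}N+E$ is at most $N/4$, some tally with at most $k$ announcements has an admissible mechanism that leaves at most $X$ goods unsold throughout every cell.
\end{enumerate}
\end{proposition}

Take $E=1$ and a large market. The full census, with its $N+1$ announcements, cannot ensure that more than three quarters of the goods are sold. A nine-bit tally that uses identities ensures that more than 99 percent are sold. In part (i), no record need actually be wrong. The loss comes from having to provide incentives at the profiles where one is.

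\section{Discussion and extensions}

Privacy enters Theorem~\ref{thm:main} as a description of what a short certificate can accomplish. Traders have no taste for privacy, and the tally is a deterministic function that is not itself claimed to be differentially private. The theorem says that a limit on length, combined with doubt about the records, restricts trade exactly as a local privacy requirement would.

The upper bounds use budget balance only to ensure that payoffs sum to no more than the surplus. They continue to hold if the institution may retain money. They do rely on the requirement that the mechanism work for every pattern of at most $E$ errors. If errors follow a known distribution and only expected surplus matters, a shorter tally might suffice.

Two ranges are not characterized exactly. When $E\to\infty$ but $E=O(\log n)$, the upper bound $V_\lambda$ holds, but the construction has an overhead of order $\log n$ bits and is not shown to attain it. When errors are a fixed fraction of the market, Theorem~\ref{thm:main} does not apply. The optimal tallies are also obtained by a probabilistic argument, with no claim of computational efficiency. Finally, as in \citet{Vaccari2026}, the truthful equilibrium need not be unique.

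\section{Conclusion}

When records are correct, the disclosure needed for efficient trade is bounded by the number of types. When they may be wrong, the disclosure needed for nearly efficient trade is governed by the number of errors. For error bounds between the logarithm of market size and market size itself, $k$ announcements are worth as much as individual signals with likelihood ratios at most $k^{1/E}$. Any gain over uninformative signals requires the registry to use identities in computing the tally, although it releases only a few bits per error.

\newpage
\appendix

\section{Proofs}

Distances between vectors, tables, and probability distributions are taken in the $\ell_1$ norm.

\subsection{Upper bounds}

\begin{lemma}\label{lem:upper}
Fix $\Lambda>1$. Suppose that a sequence of tallies satisfies
\begin{equation}\label{eq:growth}
\max_\omega\sum_z\Lambda^{-d_z(\omega)}=e^{o(n)}
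\qquad\text{and}\qquad
\max_\omega\sum_{z:\,d_z(\omega)\geq E}\Lambda^{-d_z(\omega)}\to0.
\end{equation}
If it guarantees a continuous target $G$, then $G\leq V_\Lambda$.
\end{lemma}

\begin{proof}
Fix $\pi\in\Pi$ with all coordinates positive. Let $\nu$ be the distribution on $\Omega$ under which types are independent, with probabilities proportional to $\pi$ on each side. Define a distribution on pairs by
\[
\mu(\omega,z)\ \propto\ \nu(\omega)\Lambda^{-d_z(\omega)}.
\]
The normalizing constant is at least one, since $d_{\phi(\omega)}(\omega)=0$. By the second condition in \eqref{eq:growth}, the event $d_z(\omega)<E$ has $\mu$-probability tending to one. By the first, the marginal distribution of $\omega$ is at most $e^{o(n)}\nu$. Under $\nu$, any fixed deviation of $\pi(\omega)$ from $\pi$ has exponentially small probability, by Hoeffding's inequality. Hence, $\pi(\omega)\to\pi$ in $\mu$-probability.

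For each trader $h$, define a menu $m_h=m_h(z,\omega_{-h})$ as follows. If $(t,\omega_{-h})\in\Omega_z$ for every type $t$ on her side, admissibility implies that her allocations and transfers in the outcomes $f_z(t,\omega_{-h})$ form a schedule. Let $m_h$ be the menu with the same allocations. Otherwise, let $m_h$ be null. Set
\[
y_n(t,m)=\frac1n\sum_h\mu\{\omega_h=t,\ m_h=m\}.
\]
Changing $\omega_h$ leaves $m_h$ unchanged and changes $d_z(\omega)$ by at most one. For $t,t'$ on the same side, it follows that
\[
\frac{y_n(t,m)}{\pi_t}\leq\Lambda\,\frac{y_n(t',m)}{\pi_{t'}}.
\]
Moreover, $\sum_my_n(t,m)=\mathbb E_\mu[\pi_t(\omega)]\to\pi_t$. Along a subsequence, $y_n(t,m)/\pi_t$ therefore converges to a $\Lambda$-private segmentation $P(m\mid t)$.

When $d_z(\omega)<E$, every unilateral change of $\omega$ stays in $\Omega_z$. Each $m_h$ then gives trader $h$ her actual allocation, and a rent no greater than her actual payoff. Since the outcome is a matching with balanced transfers,
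\[
\sum_hs_{m_h}(\omega_h)=0,\qquad
\sum_hr_{m_h}(\omega_h)\leq W(f_z(\omega)\mid\omega)=\sum_hg_{m_h}(\omega_h).
\]
The summands are bounded because there are finitely many menus. Divide by $n$, take expectations, and pass to the limit. The segmentation $P$ clears the market at $\pi$ and has nonnegative profit. By the guarantee and the continuity of $G$, its surplus is at least $G(\pi)$. Thus, $G(\pi)\leq V_\Lambda(\pi)$.

The inequality extends to the boundary of $\Pi$ because $G$ is continuous and $V_\Lambda$ is upper semicontinuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $\Lambda>\lambda$. The first sum in \eqref{eq:growth} is at most $k=e^{O(E)}=e^{o(n)}$. The second is at most $k\Lambda^{-E}$, which tends to zero. Lemma~\ref{lem:upper} gives $G\leq V_\Lambda$. Let $\Lambda$ decrease to $\lambda$ and use upper semicontinuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anonymous}]
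The profiles within distance $j$ of $\omega$ have at most $(2j+1)^{K+L}$ censuses. At most that many announcements satisfy $d_z(\omega)=j$. For every $\Lambda>1$, the series $\sum_j(2j+1)^{K+L}\Lambda^{-j}$ converges, so both conditions in \eqref{eq:growth} hold. Apply Lemma~\ref{lem:upper} and let $\Lambda$ decrease to one.
\end{proof}

\subsection{Assigning menus}

Fix a subset $\Hs$ of the traders. In this subsection, all profiles are restricted to $\Hs$. An \emph{assignment} $u=(u_h)_{h\in\Hs}$ gives each trader a menu for her side. Its table with a profile $\omega$, and the table prescribed by a segmentation $P$, are
\[
Y(\omega,u)_{t,m}=\#\{h\in\Hs\mid\omega_h=t,\ u_h=m\},\qquad
Y^P(\omega)_{t,m}=C_t(\omega)P(m\mid t).
\]
Let $D$ be the number of entries in a table.

A \emph{code for $P$ with tolerance $\varepsilon$} consists of a function $\chi$ of the records and menus $m_h(z,\omega_{-h})$ for $h\in\Hs$, with the following property. Whenever $\chi(\xi)=z$ and $d(\xi,\omega)\leq E$, the table of these menus with $\omega$ is within $\varepsilon n$ of $Y^P(\omega)$. A \emph{fractional code} uses probability distributions $p_h(\cdot\mid z,\omega_{-h})$ in place of menus. Its table has entries $\sum_{h:\,\omega_h=t}p_h(m\mid z,\omega_{-h})$.

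\begin{lemma}\label{lem:round}
A fractional code with tolerance $\varepsilon$ can be replaced by a code with the same $\chi$ and tolerance $\varepsilon+2RD/n$.
\end{lemma}

\begin{proof}
The argument is that of \citet{BeckFiala1981}. Fix $z$, and regard the numbers $p_h(m\mid z,\omega_{-h})$ as variables in $[0,1]$. Consider all table entries at all profiles. Each variable appears in at most $R$ entries, one for each possible type of $h$.

Suppose that $F>0$ variables are fractional. A distribution that contains a fractional variable contains at least two, so there are at most $F/2$ such distributions. Fewer than $F/2$ entries contain more than $2R$ fractional variables. Preserving the total mass of those distributions and the values of those entries imposes fewer than $F$ linear equations. There is thus a nonzero direction, involving only fractional variables, that preserves them all. Move in that direction until another variable reaches $0$ or $1$, and repeat.

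The process ends with every distribution concentrated on one menu. An entry is unchanged until at most $2R$ of its variables are fractional, so its total change is at most $2R$.
\end{proof}

\begin{lemma}\label{lem:code}
Fix a $\lambda$-private segmentation $P$ and $\varepsilon>0$, and suppose that $1\leq E=o(n)$. For all large $n$ and every $\Hs$, there are codes for $P$ with tolerance $\varepsilon$ in which $\chi$ takes at most
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item $\lambda^Ee^{o(E)}$ values, uniformly in $\Hs$, provided that $E/\log n\to\infty$;
\item $A_0^E$ values, where $A_0$ depends only on $\varepsilon$ and $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:round}, it suffices to construct fractional codes with tolerance $\varepsilon/2$. For part (a), set
\[
E'=E+1+\big\lceil\sqrt{E\ln n}\,\big\rceil,\qquad\beta=3\sqrt{(\ln n)/E}.
\]
Then $E'=E+o(E)$, $\beta\to0$, and $\beta(E'-1-E)\geq3\ln n$. The first component of $\chi$ is the recorded census, which takes at most $(n+1)^{K+L}$ values. Fix this census from now on.

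\medskip\noindent\emph{A target table.} Write $P(u\mid\xi)=\prod_hP(u_h\mid\xi_h)$. When $u$ is drawn from $P(\cdot\mid\xi)$, the distribution of $Y(\xi,u)$ is the same for all $\xi$ with the given census. Each entry is binomial, so the table is within $D\sqrt n$ of its mean $Y^P(\xi)$ with probability at least $1/2$. There are at most $(n+1)^D$ tables. Some table $Y^*$ within that distance therefore has probability at least $\frac12(n+1)^{-D}$.

Say that $u$ \emph{fits} $\xi$ if $Y(\xi,u)=Y^*$. For all fitting pairs, $P(u\mid\xi)$ equals the same number $\rho\in(0,1]$. Every $\xi$ with the given census satisfies
\begin{equation}\label{eq:many}
\#\{u\mid u\text{ fits }\xi\}\geq\frac{1}{2\rho(n+1)^D}.
\end{equation}
Let $\Delta_u(\omega)$ be the distance from $\omega$ to the nearest profile that $u$ fits, or infinity if there is none. If $\Delta_u(\omega)\leq E'$, privacy gives $P(u\mid\omega)\geq\rho\lambda^{-E'}$. These probabilities sum to at most one, so every $\omega$ satisfies
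\begin{equation}\label{eq:few}
\#\{u\mid\Delta_u(\omega)\leq E'\}\leq\lambda^{E'}/\rho.
\end{equation}

\medskip\noindent\emph{Public lists.} Let $k'=\lceil2n^2(n+1)^D\lambda^{E'}\rceil$. Form lists $\U_1,\ldots,\U_{k'}$ by placing each assignment in each list independently with probability $\rho\lambda^{-E'}$. By \eqref{eq:many}, the probability that no list contains an assignment fitting a given $\xi$ is at most $e^{-n^2}$. By \eqref{eq:few}, the number $Z$ of assignments in a given list with $\Delta_u(\omega)\leq E'$ is binomial with mean at most one. Hence, $\mathbb E[2^Z]\leq e$ and $\Pr\{Z>n^2\}\leq e\,2^{-n^2}$.

There are at most $R^n$ profiles, and $k'=e^{o(n)}$. For large $n$, a union bound gives lists with two properties. Every $\xi$ with the given census is fitted by a member of some list. For every $\omega$, each list has at most $n^2$ members with $\Delta_u(\omega)\leq E'$. Fix such lists. The second component of $\chi(\xi)$ is the index $i$ of a list with a member that fits $\xi$. In all, $\chi$ takes at most $(n+1)^{K+L}k'=\lambda^Ee^{o(E)}$ values.

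\medskip\noindent\emph{Menus.} Let $w(x)=e^{-\beta x}$ for $x<E'$, and $w(x)=0$ otherwise. For trader $h$, let
\[
\Delta_u^h=\min_t\Delta_u(t,\omega_{-h}),
\]
which does not depend on her report. Let $p_h(\cdot\mid z,\omega_{-h})$ be the distribution of $u_h$ when $u\in\U_i$ is drawn with probability proportional to $w(\Delta_u^h)$. Use the null menu if all weights vanish.

Suppose that $\chi(\xi)=z$ and $d(\xi,\omega)\leq E$, and abbreviate $\Delta_u=\Delta_u(\omega)$. A member of $\U_i$ fits $\xi$, so
\[
S=\sum_{u\in\U_i}w(\Delta_u)\geq e^{-\beta E}.
\]
Since $\Delta_u-1\leq\Delta_u^h\leq\Delta_u$,
\[
0\leq w(\Delta_u^h)-w(\Delta_u)\leq(e^\beta-1)w(\Delta_u)+e^{-\beta(E'-1)}\mathbf 1\{\Delta_u=E'\}.
\]
Also, $n^2e^{-\beta(E'-1)}\leq S/n$. The differences therefore sum over $\U_i$ to at most $\zeta S$, where $\zeta=e^\beta-1+1/n\to0$. It follows that each trader's distribution over $\U_i$ is within $2\zeta$ of the common distribution $w(\Delta_u)/S$.

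The fractional table is thus within $2\zeta n$ of the average of $Y(\omega,u)$ under the common distribution. Every $u$ in its support has $Y(\omega,u)$ within $2E'$ of $Y^*$. In turn, $Y^*$ is within $D\sqrt n$ of $Y^P(\xi)$, which is within $2E$ of $Y^P(\omega)$. The total error is $o(n)$. This proves (a).

For part (b), divide each side of $\Hs$ into $I=\lceil8E/\varepsilon\rceil$ groups, possibly empty, of size at most $\lceil n/I\rceil$. Number the types on each side from zero. Let $\chi$ give, for each group, the sum of its recorded type indices modulo $R$. This takes at most $R^{2I}\leq A_0^E$ values, with $A_0=R^{16/\varepsilon+2}$. Infer a type $\hat t_h$ for trader $h$ by subtracting the indices of the other members from her group's sum, choosing arbitrarily if the remainder is not a valid index. Set $p_h=P(\cdot\mid\hat t_h)$. The inference is correct in every group without a faulty record. The error in the table is at most $2E(n/I+1)\leq\varepsilon n/4+2E$, which is below $\varepsilon n/2$ for large $n$.
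\end{proof}

\subsection{Constructing the mechanism}

A finite market needs some slack in its budget. The next lemma shows that any relaxation of privacy supplies it. A menu is \emph{used} by a private segmentation if it has positive probability for some type, and hence for all types on its side.

\begin{lemma}\label{lem:profit}
Suppose that $V_\lambda(\pi)>0$. For every $\lambda'>\lambda$ and $\gamma>0$, some $\lambda'$-private segmentation clears the market at $\pi$, has strictly positive profit, and has surplus at least $V_\lambda(\pi)-\gamma$.
\end{lemma}

\begin{proof}
Let $P$ solve \eqref{eq:LP}. It is enough to find a $\lambda'$-private segmentation that clears the market with positive profit, since a small weight on it can then be mixed into $P$. Suppose there is none. Then $P$ has zero profit. By linear programming duality, there is $\alpha\in\mathbb R^\Q$ such that, with
\[
\psi_m(t)=g_m(t)-r_m(t)+\alpha\cdot s_m(t),
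\]
every $\lambda'$-private $P'$ satisfies $\sum_{t,m}\pi_tP'(m\mid t)\psi_m(t)\leq0$, whether or not it clears the market.

Fix a menu $m$ and a positive vector $\ell$, indexed by the types on its side, whose coordinate ratios are at most $\lambda'$. Give $m$ to type $t$ with probability $\eta\ell_t$, and use null menus otherwise. Since $\lambda'>1$, this segmentation is $\lambda'$-private for small $\eta>0$. Therefore,
\begin{equation}\label{eq:cone}
\sum_t\pi_t\ell_t\psi_m(t)\leq0.
\end{equation}

For a menu $m$ used by $P$, take $\ell_t=P(m\mid t)$. The left sides of \eqref{eq:cone} sum over these menus to zero, because $P$ clears the market with zero profit. Each of them is thus zero. The vector $P(m\mid\cdot)$ is positive and has ratios at most $\lambda<\lambda'$, so \eqref{eq:cone} holds throughout a neighborhood of it. A linear function with an interior maximum is constant. Hence, $\psi_m(t)=0$ whenever $m$ is used and $\pi_t>0$.

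The segmentation $P$ has positive surplus and zero profit, so some used menu $m$ gives a positive rent to a type with $\pi_t>0$. Choose a fee $\eta>0$ smaller than every positive rent in $m$. Let types with positive rents keep their entries and pay the fee, and give the other types no trade and no transfer. The result is a schedule. Let $m'$ be the menu with its allocations. Among types with $\pi_t>0$, those who had a positive rent satisfy $\psi_{m'}(t)\geq\eta$, and the others satisfy $\psi_{m'}(t)=0$. This contradicts \eqref{eq:cone} for $m'$ and constant $\ell$.
\end{proof}

\begin{lemma}\label{lem:mechanism}
Suppose that $1\leq E=o(n)$. Let $P$ be a $\lambda$-private segmentation that clears the market at $\pi$, with positive profit and surplus $\Gamma$. For every $\gamma>0$, there is a neighborhood $O$ of $\pi$ with the following property. For large $n$, there is a tally on the records with composition in $O$, together with an admissible mechanism whose surplus per trader is at least $\Gamma-\gamma$ throughout every cell. The number of announcements is at most a constant times either bound in Lemma~\ref{lem:code}, under the conditions of that bound and for a fixed tolerance. The neighborhood, constant, and tolerance do not depend on the sequence $E$.
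\end{lemma}

\begin{proof}
Let $y_q$ be the volume of quality $q$ traded under $P$ at $\pi$. We may assume that no used buyer menu offers a quality with $y_q=0$. Indeed, by market clearing, any type assigned such a quality has $\pi_t=0$. Delete those entries, let the affected types choose among the remaining entries and no trade, and pass to least rents. This replacement of menus preserves privacy, net supply, and surplus, and does not lower profit.

Choose a small $\delta\in(0,1/2)$, to be fixed below. Then choose $\varepsilon>0$ such that
\[
5\varepsilon\leq\delta(1-\sigma)\qquad\text{and}\qquad4\varepsilon\leq\delta y_q\ \text{ whenever }y_q>0.
\]
Let $O$ be the ball of radius $\varepsilon$ around $\pi$. Put $\delta_t=\delta$ for seller types and $\delta_t=2\delta$ for buyer types.

\medskip\noindent\emph{The tally.} Divide each side into $J$ blocks of size at most $\lceil n/J\rceil$. Select seller blocks with probability $\delta$ and buyer blocks with probability $2\delta$, independently. For any records $\xi$, the number of selected traders recorded as type $t$ has mean $\delta_tC_t(\xi)$. Its variance is at most $4n^2/J$ when $n\geq J$. For a sufficiently large constant $J$, every $\xi$ therefore admits a union of blocks whose recorded census is within $\varepsilon n$ of $(\delta_tC_t(\xi))_t$. Call such a union the \emph{reserve}, and let $\Hs$ be its complement.

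The tally names the reserve, for which there are at most $4^J$ choices. It also gives the value of a code for $P$ on $\Hs$ with tolerance $\varepsilon$.

\medskip\noindent\emph{The outcome.} Each trader in $\Hs$ receives the entry for her reported type in the menu assigned by the code. At any profile in the cell, the table of types and menus on $\Hs$, divided by $n$, is within $4\varepsilon$ of
\[
\big((1-\delta_t)\pi_tP(m\mid t)\big)_{t,m}.
\]
The code, the choice of reserve, and the neighborhood $O$ each contribute at most $\varepsilon$ to this distance. Faulty records contribute at most $2E/n\leq\varepsilon$.

If $y_q>0$, the supply of quality $q$ exceeds its demand by at least $(\delta y_q-4\varepsilon)n\geq0$. If $y_q=0$, there is no demand for it. All buyers in $\Hs$ can thus be served. At most $(\delta(1-\sigma)+4\varepsilon)n$ goods are left over, since $\sum_qy_q\leq1-\sigma$. There are at least $(2\delta(1-\sigma)-\varepsilon)n$ reserve buyers, which is no smaller. Give the leftover goods to distinct reserve buyers in a fixed order, and pay each recipient $\max_{\theta,q}|v_\theta(q)|$. Reserve sellers do not trade and receive nothing.

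Surplus and net revenue per trader differ from the surplus and profit of $P$ by $O(\delta)$, with a constant that depends only on the primitives. Fix $\delta$ small enough that surplus is at least $\Gamma-\gamma$ and net revenue is positive. Pay the net revenue to the first reserve buyer.

\medskip\noindent\emph{Admissibility.} Transfers sum to zero and all payoffs are nonnegative. The outcome depends only on the announcement and the reports in $\Hs$, so a reserve trader cannot change it by a deviation within the cell. A trader in $\Hs$ cannot change her menu. A deviation within the cell gives her another entry of that menu, and a deviating buyer receives the quality stated in the entry because sellers report truthfully. No such deviation is profitable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix $\lambda'>\lambda$ and $\gamma>0$. For each $\pi$ with $V_\lambda(\pi)>0$, Lemmas~\ref{lem:profit} and~\ref{lem:mechanism} give a neighborhood $O_\pi$, a tally, and an admissible mechanism with surplus per trader at least $V_\lambda(\pi)-2\gamma$. If $V_\lambda(\pi)=0$, use a constant tally and no trade. By upper semicontinuity, we can shrink $O_\pi$ to an open ball such that $V_\lambda\leq V_\lambda(\pi)+\gamma$ on the concentric ball of twice the radius.

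Finitely many of these balls cover $\Pi$. The overall tally names a ball containing the recorded composition and then gives the tally for that ball. For large $n$, the true composition lies in the doubled ball, since $E/n\to0$. Surplus per trader is therefore at least $V_\lambda(\pi(\omega))-3\gamma$ throughout every cell. By Lemma~\ref{lem:code}(a), the number of announcements is at most $(\lambda')^Ee^{o(E)}$.

Apply this construction with $\lambda'=\lambda+1/j$ and $\gamma=1/j$. Choose increasing integers $n_j$ such that, for $n\geq n_j$, it is valid and has $k^{1/E}\leq\lambda+2/j$. Using the $j$th construction for $n_j\leq n<n_{j+1}$ proves the result.
\end{proof}

\subsection{The first best and the lemons market}

\begin{proof}[Proof of Proposition~\ref{prop:firstbest}]
The purchases made under a market-clearing segmentation define a feasible $x$ with the same surplus. Hence, $V_\lambda\leq V_\infty$. For the lower bound, we may assume that $\eta=(KL+1)/\lambda\leq1$, since smaller values of $\lambda$ are covered by enlarging $C_0$. The constants implicit below do not depend on $\pi$ or $\lambda$.

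Let $x$ attain $V_\infty(\pi)$. Offer a seller of quality $q$ the price $c(q)$ with probability $\sum_\theta x_{\theta q}/\pi_q$. Offer a buyer of type $\theta$ the quality $q$ at price $v_\theta(q)$ with probability $x_{\theta q}/\pi_\theta$. Each offer is a menu in which indifferent types accept. Use null menus otherwise, and for types of zero mass. This segmentation clears the market, and its surplus and profit equal $V_\infty(\pi)$.

Each side has at most $KL+1$ such menus, including the null menu. Mix in the uniform distribution over them with weight $\eta$. Each now has probability at least $1/\lambda$ for every type, so the segmentation is $\lambda$-private. Net supply, surplus, and profit change by $O(\eta)$.

For each quality in excess demand, replace the offers of that quality by the null menu with a common probability, chosen to equate demand and supply. This preserves privacy. The mass of cancelled purchases is $O(\eta)$, and so are the changes in surplus and profit.

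The remaining excess supplies $b_q\geq0$ have sum $b=O(\eta)$. If $b>0$, consider the $1$-private segmentation in which sellers receive the null menu and each buyer receives, with probability $b_q/b$, the menu in which every type buys quality $q$. Mixing it in with weight $b/(b+1-\sigma)$ clears the market. The resulting surplus and profit are both at least $V_\infty(\pi)-C_0/\lambda$, for a suitable $C_0$. If this number is nonnegative, the segmentation is feasible in \eqref{eq:LP}. Otherwise, the bound follows from $V_\lambda\geq0$. This proves (i).

For (ii), choose $\lambda\geq\max\{1,2C_0/\gamma\}$. Repeat the first two paragraphs of the proof of Theorem~\ref{thm:main}(ii), with $\lambda'=2\lambda$, with $\gamma/6$ in place of $\gamma$, and with part (b) of Lemma~\ref{lem:code} in place of part (a). Surplus per trader is at least $V_\lambda-\gamma/2\geq V_\infty-\gamma$. The number of announcements is at most a finite sum of constants times terms of the form $A_0^E$. Since $E\geq1$, it is at most $A^E$ for some $A$.
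\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lemons}]
At any profile in a cell, payoffs are nonnegative and sum to at most $N/4$. At most $N/4$ sellers therefore have a payoff of one or more. Consider a low-quality seller whose payoff is below one, and suppose that changing her type to high keeps the profile in the cell. Her good must be unsold at the new profile. Otherwise, individual rationality would give her a transfer of at least one there, and she would gain by reporting high quality.

For (i), let $z$ be the announcement made when $N/2$ sellers are recorded as high. All profiles with $N/2$ or $N/2-1$ high-quality goods belong to $\Omega_z$. Each profile of the second kind has at least $N/4+1$ low-quality sellers with payoffs below one. Let $U$ be the largest number of unsold high-quality goods at a profile of the first kind. Counting pairs of a profile and a seller gives
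\[
\binom{N}{N/2-1}\left(\frac N4+1\right)\leq\binom{N}{N/2}U.
\]
Thus, $U\geq\frac{N}{N+2}\left(\frac N4+1\right)\geq N/4$. Correct records at any profile of the first kind produce the announcement $z$.

For (ii), assume $E<N/4$, as the claim is otherwise trivial. Some announcement $z$ is made on a set $B_0$ of at least $\binom N{N/2}/k$ record profiles with $N/2$ high-quality goods. For $j\leq E$, let $B_j\subseteq\Omega_z$ consist of the profiles obtained from $B_0$ by changing $j$ low qualities to high. Let $U$ now be the largest number of unsold goods in $\Omega_z$. For $j<E$, each profile in $B_j$ has at least $N/4-E$ low-quality sellers with payoffs below one. The same count gives $(N/4-E)|B_j|\leq U|B_{j+1}|$. Hence,
\[
(N/4-E)^E|B_0|\leq U^E|B_E|\leq U^E\binom N{N/2}\leq U^Ek|B_0|,
\]
which proves (ii).

For (iii), the hypothesis implies $k^{1/E}\geq16$. Let $I$ be the largest power of two with $2I^E\leq k$, so that $I\geq k^{1/E}/4$. Divide the sellers into $I$ groups of size at most $\lceil N/I\rceil$, indexed by the elements $a$ of the field of order $I$. Let $x_a\in\{0,1\}$ be the parity of the number of high records in group $a$. Announce the field elements
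\[
\sum_ax_a\qquad\text{and}\qquad\sum_ax_aa^j\quad\text{for }j=1,3,\ldots,2E-1.
\]
The first is $0$ or $1$, so there are at most $2I^E$ announcements.

Two distinct parity vectors with the same announcement differ in at least $2E+2$ places. To verify this BCH bound, let $F$ be the set on which they differ. Its size is even, and $\sum_{a\in F}a^j=0$ for $j=0,\ldots,2E-1$, where the positive even exponents follow by squaring. If $0<|F|\leq2E$, this contradicts the nonsingularity of the Vandermonde matrix.

For a profile in the cell, there is thus a unique vector $x$ with the announced sums that differs from the profile's own parities in at most $E$ places. Two profiles in the cell that differ in one report yield vectors at most $2E+1$ places apart, and so yield the same vector. Infer the quality of a seller in group $a$ from $x_a$ and the reports of the other members. Offer her the price $1$ if the inferred quality is high and the price $0$ otherwise, and let her sell if her reported cost does not exceed the price. No deviation within the cell changes her offer.

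The inference is wrong for at most $E\lceil N/I\rceil\leq X$ sellers. Suppose that $X_0$ of them have low quality and $X_1$ have high quality. Exactly $X_1$ goods are unsold, and sellers' rents total $X_0$. Charge each matched buyer her value. Net revenue is $(N-X_1)/4-X_0$, which is nonnegative because $X_0+X_1\leq N/4$. Return it to the buyers, who have no private information. The mechanism is admissible and leaves at most $X$ goods unsold.
\end{proof}

\clearpage
\end{document}
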